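\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\paradot}[1]{\par\medskip\noindent{\bf #1.}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem*{note*}{Note}

\newcommand{\X}{\mathcal{X}}
\newcommand{\leqa}{\stackrel{+}{\leq}}
\newcommand{\kpm}[2]{K_*(#1\,|\,#2{*})}

\begin{document}

\title{\bf A Short Proof of the Monotone Conditional\\
Complexity Bound on Future Prediction Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that Solomonoff's predictor $M$ has seen a beginning $x$ of a
sequence drawn from a computable measure $\mu$. Chernov, Hutter and
Schmidhuber bounded its remaining loss by two terms: a complexity of
$\mu$ given $x$ that is monotone in $x$, and the complexity of the
randomness deficiency of $x$. We give a short proof of this bound. One
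semimeasure is written down explicitly, and its total mass is estimated
by integrating Kraft's inequality with respect to $M$. The proof also
applies to all the alternative definitions of the monotone conditional
complexity that those authors proposed.
\end{abstract}

\section{Introduction}\label{secInt}

A sequence is generated by an unknown computable measure $\mu$, and its
symbols have to be predicted one after another. Solomonoff~\cite{Sol78}
showed that the universal semimeasure $M$ does this with a finite total
expected error, of order at most the prefix complexity $K(\mu)$. Once a
string $x$ has been observed, one would like to pay only for the
information about $\mu$ that $x$ has not yet revealed.

Chernov, Hutter and Schmidhuber~\cite[Theorem~7]{CHS07} proved a bound
of this kind, which first appeared in the conference paper~\cite{CH05}.
Up to an additive constant, the excess logarithmic loss of $M$ on any
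continuation of $x$ is at most $\kpm{\mu}{x}+K(\lceil d_\mu(x)\rceil)$.
Here $d_\mu$ is the randomness deficiency, and $K_*$ is a conditional
complexity that never grows when the condition is extended. Theirs is
the only earlier argument known to us. It builds a function that is not
a semimeasure, bounds its sums over prefix-free sets by a combinatorial
analysis of shortest programs and shortest conditions, and then enlarges
the function to a semimeasure.

\paradot{What's new}
We use a sum of restrictions of measures, with one term for each
environment, each deficiency level, and each \emph{complexity level}.
Such a sum satisfies the semimeasure inequality automatically, so nothing
has to be enlarged. Each term has at most the mass that $M$ gives to the
same set, so Kraft's inequality bounds the total mass, and the
combinatorial analysis disappears. Only three elementary properties of
$K_*$ are used, and no result of~\cite{CH05,CHS07} is assumed.

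\paradot{Contents}
Section~\ref{secNot} fixes the notation and recalls standard facts.
Section~\ref{secBnd} states the bound and the properties of $K_*$.
Section~\ref{secProof} contains the proof. Section~\ref{secDisc}
compares it with the original one and records what else it yields.

\section{Notation \& Definitions}\label{secNot}

The notation is mostly that of~\cite{CHS07}; see~\cite{SUV17} for
background.

\paradot{Strings and complexity}
Let $\X$ be a finite alphabet, $\epsilon$ the empty string, and $\ell(z)$
the length of $z\in\X^*$. A real function is \emph{enumerable}
(\emph{co-enumerable}) if it can be computably approximated from below
(from above). We write $\leqa$ for an inequality up to an additive
constant that does not depend on any of the variables. The prefix
complexity $K(d)$ of an integer $d$ is co-enumerable, and
$\sum_d 2^{-K(d)}\le1$.

\paradot{Semimeasures}
A \emph{semimeasure} is a function $\rho\colon\X^*\to[0,1]$ with
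$\sum_{a\in\X}\rho(za)\le\rho(z)$ for all $z$. It is a (probability)
\emph{measure} if equality always holds and $\rho(\epsilon)=1$. For
$\rho(x)>0$ we put $\rho(y|x):=\rho(xy)/\rho(x)$.

By Levin's theorem~\cite{ZL70}, there is an effective list
$(\mu^T)_{T\in\mathbb N}$ of all enumerable semimeasures, and Solomonoff's
prior $M$ is a universal one: for every enumerable semimeasure $\nu$
there is a constant $c$ with $\nu\le cM$. In particular $M>0$.

As in~\cite{CHS07}, we estimate $\mu^T(z)$ from above through the other
strings of the same length:
\[
  \bar\mu^T(z)\;:=\;1-\sum_{v\in\X^{\ell(z)},\ v\ne z}\mu^T(v).
\]
This function is co-enumerable in $(T,z)$. We have $\bar\mu^T\ge\mu^T$,
with equality if $\mu^T$ is a measure.

\paradot{Cones}
Let $\Omega:=\X^*\cup\X^\infty$. The \emph{cone} $\Gamma_z$ consists of
all finite and infinite sequences that begin with $z$. Two cones are
either nested or disjoint. As usual~\cite{ZL70}, we regard a semimeasure
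$\rho$ as a $\sigma$-additive measure on $\Omega$ with
$\rho(\Gamma_z)=\rho(z)$, in which the finite sequence $z$ carries the
mass $\rho(z)-\sum_a\rho(za)$. (Pad finite sequences with blanks and
apply Kolmogorov's extension theorem.)

For $S\subseteq\X^*$, the set $G=\bigcup_{z\in S}\Gamma_z$ is the
disjoint union of the cones of the prefix-minimal elements of $S$. Hence
\begin{equation}\label{eqCones}
  \rho(G)\;=\;\sum_{z\text{ minimal in }S}\rho(z).
\end{equation}
If $\rho$ and $S$ are enumerable, then so is
$z\mapsto\rho(\Gamma_z\cap G)$, uniformly in $\rho$ and $S$. Indeed, at
each stage of the enumeration of $S$, the part of $\Gamma_z\cap G$ found
so far is a finite union of cones. By~\eqref{eqCones} its measure is a
finite sum of values of $\rho$, and these measures increase to
$\rho(\Gamma_z\cap G)$.

\section{The Posterior Bound}\label{secBnd}

\paradot{Complexity monotone in conditions}
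A \emph{twice prefix machine} $U$ has two one-way input tapes without end
markers, one for a binary program and one for a condition. The notation
$U(p,u)=T$ means that it halts with output $T$ having read exactly $p$
and $u$. For a fixed optimal machine of this type,
\cite[Definition~6]{CHS07} sets
\[
  \kpm{T}{z}\;:=\;\min\{\ell(p): U(p,u)=T
     \text{ for some prefix $u$ of $z$}\}.
\]
We need three properties of this function:
\begin{itemize}
\item[(K1)] $\kpm{T}{z}$ is co-enumerable in $(T,z)$;
\item[(K2)] $\kpm{T}{zv}\le\kpm{T}{z}$ for all $T,z,v$;
\item[(K3)] $\sum_T 2^{-\kpm{T}{z}}\le1$ for every $z$.
\end{itemize}
The first two are immediate from the definition. For the third, let
$U(p,u)=T$ and $U(p',u')=T'$, where $u,u'$ are prefixes of $z$ and $p$ is
a prefix of $p'$. Both computations are the run of $U$ on tapes beginning
with $p'$ and $z$, so $T=T'$. Thus shortest programs for different $T$
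are incomparable, and Kraft's inequality gives (K3).

\paradot{The bound}
The \emph{randomness deficiency} of $x$ with respect to $\mu$ is
\[
  d_\mu(x)\;:=\;\log_2\frac{M(x)}{\mu(x)}.
\]
It may be negative. If $\mu(x)=0$, the deficiency and the right-hand side
below are read as $+\infty$. We write $\kpm{\mu}{x}$ for $\kpm{T}{x}$,
where $\mu=\mu^T$.

\begin{theorem}[Chernov, Hutter and Schmidhuber]\label{thmMain}
For all computable measures $\mu$ and all strings $x,y\in\X^*$,
\[
  \log_2\frac{\mu(y|x)}{M(y|x)}
  \;\leqa\;\kpm{\mu}{x}+K(\lceil d_\mu(x)\rceil).
\]
The additive constant is independent of $\mu$, $x$ and $y$.
\end{theorem}

Averaging over $y\in\X^n$ with respect to $\mu(\cdot|x)$ bounds the
expected excess logarithmic loss on the next $n$ symbols by the same
quantity, for every $n$.

\begin{note*}
We prove the bound for every index $T$ of $\mu$, hence also for the best
one. Other standard codes of $\mu$, such as programs approximating it,
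are covered too. They can be computably translated into indices, and the
translation increases $K_*$ by at most a constant.
\end{note*}

\section{Proof of Theorem~\ref{thmMain}}\label{secProof}

We start from the construction that is outlined
in~\cite[Section~7]{CHS07} for the weaker bound with $K(\mu)$ in place of
$\kpm{\mu}{x}$, a result traced there to An.~Muchnik and A.~Shen. One
restricts $2^d\mu$ to the set $G$ of sequences whose deficiency exceeds
$d$ at some time. Since $2^d\mu(G)\le1$, these restrictions can be mixed
with any enumerable weights of sum at most~$1$.

We want to give an environment the weight $2^{-k}$ wherever its
conditional complexity is below $k$. These weights have an infinite sum.
The remedy is to keep the sharper estimate $2^d\mu(G)\le M(G)$, familiar
from the proofs of the maximal inequalities of Ville and Doob. Then the
weights need to be summable only at each single point of $\Omega$, and
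this is what (K2) and (K3) provide.

\begin{proof}
For $T,k\in\mathbb N$ and $d\in\mathbb Z$, let $G_{T,d,k}$ be the union
of the cones $\Gamma_z$ over all $z$ such that
\begin{equation}\label{eqG}
  2^{d-1}\bar\mu^T(z)<M(z)
  \qquad\text{and}\qquad
  \kpm{T}{z}+K(d)<k.
\end{equation}
Define
\begin{equation}\label{eqNu}
  \nu(z)\;:=\;\sum_{T,d,k}2^{-k}\,2^{d-1}\,
      \mu^T(\Gamma_z\cap G_{T,d,k}).
\end{equation}
In both inequalities~\eqref{eqG} the left side is co-enumerable and the
right side is enumerable. So the set of $(T,d,k,z)$ satisfying them is
enumerable, and therefore $\nu$ is enumerable. The cones $\Gamma_{za}$,
$a\in\X$, are disjoint subsets of $\Gamma_z$, so
$\sum_a\nu(za)\le\nu(z)$.

\smallskip\noindent\emph{The total mass is at most $1$.}
Summing the first inequality of~\eqref{eqG} over the minimal $z$ that
satisfy~\eqref{eqG}, and using~\eqref{eqCones} and $\mu^T\le\bar\mu^T$,
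we get
\begin{equation}\label{eqMass}
  2^{d-1}\mu^T(G_{T,d,k})\;\le\;M(G_{T,d,k}).
\end{equation}
The second inequality of~\eqref{eqG} implies
\begin{equation}\label{eqKraft}
  \sum_{T,d,k}2^{-k}\,\mathbf 1_{G_{T,d,k}}(\omega)\;\le\;1
  \qquad\text{for every }\omega\in\Omega.
\end{equation}
Indeed, take finitely many triples with $\omega\in G_{T,d,k}$. Each of
them satisfies~\eqref{eqG} at some prefix of $\omega$; let $u$ be the
longest of these prefixes. By (K2), all the triples satisfy
$k>\kpm{T}{u}+K(d)$. Summing first over $k$, we see that they contribute
at most $\sum_{T,d}2^{-\kpm{T}{u}-K(d)}$, which is at most $1$ by (K3).

Now use~\eqref{eqMass}, and then integrate~\eqref{eqKraft} with respect
to $M$:
\[
  \nu(\epsilon)\;\le\;\sum_{T,d,k}2^{-k}M(G_{T,d,k})
  \;\le\;M(\Omega)\;\le\;1.
\]
Thus $\nu$ is an enumerable semimeasure, and $\nu\le cM$ for some
constant $c$.

\smallskip\noindent\emph{One term gives the bound.}
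Let $\mu=\mu^T$ be a computable measure. We may assume $\mu(x)>0$. Put
\[
  d:=\lceil d_\mu(x)\rceil,\qquad k:=\kpm{T}{x}+K(d)+1,
\]
so that $2^{d-1}\mu(x)<M(x)\le2^d\mu(x)$. Since $\bar\mu^T=\mu$, the
string $x$ satisfies~\eqref{eqG}. Hence
$\Gamma_{xy}\subseteq G_{T,d,k}$, and the term $(T,d,k)$
of~\eqref{eqNu} gives
\[
  c\,M(xy)\;\ge\;\nu(xy)\;\ge\;2^{-k}\,2^{d-1}\mu(xy)
  \;\ge\;2^{-k-1}M(x)\,\mu(y|x).
\]
Dividing by $M(xy)$ and taking logarithms, we obtain
\[
  \log_2\frac{\mu(y|x)}{M(y|x)}
  \;\le\;\kpm{T}{x}+K(d)+2+\log_2c.\qedhere
\]
\end{proof}

\section{Discussion}\label{secDisc}

\paradot{Conclusion}
The conditional bound follows from nearly the same construction as the
unconditional one, once the mass of each piece is compared with $M$
instead of with~$1$. From~\cite{CHS07} we have kept the idea of placing
$2^d\mu$ above strings of large deficiency, and the upper estimate
$\bar\mu^T$ that makes the set of such strings enumerable.

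The difference lies in the weights. In~\cite{CHS07}, the value
$2^d\mu^T(z)$ is multiplied by a coefficient $\lambda_{d,T}(z)$ that is
determined by the best program available at $z$. This coefficient grows
with $z$, which destroys the semimeasure property. To restore it, the
authors attach to each string a canonical program and a canonical prefix,
regroup the sum by these prefixes, and show by a case analysis that the
programs met along a sequence form a prefix-free set (Claims~10 and~11
and Lemma~12 there). A further enumeration process then produces the
semimeasure. In~\eqref{eqNu} every coefficient is a constant, and all the
dependence on the observed string lies in the sets $G_{T,d,k}$. This is
why \eqref{eqMass} and~\eqref{eqKraft} can replace all those steps.

\paradot{Other definitions of the complexity}
Section~6 of~\cite{CHS07} proposes several other definitions of $K_*$:
by enumerable sets of triples subject to three requirements, by such sets
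without the third requirement, and directly by (K1)--(K3). Their
equivalence is conjectured there. For plain complexity, Andreev, Posobin
and Shen~\cite{APS18} showed that analogous definitions are not
equivalent. The original proof of Theorem~\ref{thmMain} uses the third
requirement. Ours uses only (K1)--(K3), which all the variants satisfy,
so the bound holds for each of them whether or not they coincide. The two
terms of the bound can even be merged.

\begin{corollary}\label{corGen}
Let $\kappa(T,d\,|\,z)\ge0$ be co-enumerable and non-increasing under
extensions of $z$, and let $\sum_{T,d}2^{-\kappa(T,d\,|\,z)}\le1$ for all
$z$. Then for every computable measure $\mu=\mu^T$ and all $x,y\in\X^*$
with $\mu(x)>0$,
\[
  \log_2\frac{\mu(y|x)}{M(y|x)}
  \;\leqa\;\kappa\bigl(T,\lceil d_\mu(x)\rceil\,\big|\,x\bigr),
\]
with a constant that depends only on $\kappa$. In particular, the
right-hand side may be taken to be
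$\kpm{\langle T,\lceil d_\mu(x)\rceil\rangle}{x}$.
\end{corollary}

\begin{proof}
Replacing $\kappa$ by $\lfloor\kappa\rfloor+1$ preserves the hypotheses,
so we may assume that $\kappa$ is integer-valued. Now repeat the proof in
Section~\ref{secProof} with $\kappa(T,d\,|\,z)$ in place of
$\kpm{T}{z}+K(d)$. No other property of this sum was used there.
\end{proof}

\begin{thebibliography}{9}\small

\bibitem{APS18}
M.~Andreev, G.~Posobin, and A.~Shen.
Plain stopping time and conditional complexities revisited.
In \emph{Proc.\ MFCS 2018}, LIPIcs 117, pages 2:1--2:12, 2018.
arXiv:1708.08100.

\bibitem{CH05}
A.~Chernov and M.~Hutter.
Monotone conditional complexity bounds on future prediction errors.
In \emph{Proc.\ ALT 2005}, LNAI 3734, pages 414--428. Springer, 2005.
arXiv:cs/0507041.

\bibitem{CHS07}
A.~Chernov, M.~Hutter, and J.~Schmidhuber.
Algorithmic complexity bounds on future prediction errors.
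\emph{Information and Computation}, 205(2):242--261, 2007.
arXiv:cs/0701120.

\bibitem{SUV17}
A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
\emph{Kolmogorov Complexity and Algorithmic Randomness}.
Mathematical Surveys and Monographs 220. American Mathematical Society,
2017.

\bibitem{Sol78}
R.~J. Solomonoff.
Complexity-based induction systems: comparisons and convergence theorems.
\emph{IEEE Transactions on Information Theory}, 24(4):422--432, 1978.

\bibitem{ZL70}
A.~K. Zvonkin and L.~A. Levin.
The complexity of finite objects and the development of the concepts of
information and randomness by means of the theory of algorithms.
\emph{Russian Mathematical Surveys}, 25(6):83--124, 1970.

\end{thebibliography}

\end{document}
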